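\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\bR{\mathbb R}
\def\cU{\mathcal U}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}

\begin{document}

\title{Minimax and adaptive estimation of matrices\\ over all row-symmetric classes and norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix is observed in Gaussian noise of known level. We call a closed class of matrices row-symmetric if it is stable under shrinking entries, permuting the rows, and permuting the entries of any one row. A norm is row-symmetric if these operations do not increase it. Row sparsity, group sparsity, double sparsity and mixed norms are examples. For every such class and norm, and in all dimensions, we determine the minimax risk up to an absolute constant. We then construct one polynomial-time estimator, depending on neither the class nor the norm, that attains all these rates simultaneously at any fixed confidence level. The upper bounds also hold for independent sub-Gaussian noise.
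\end{abstract}

\section{Introduction}

The sparsity of a matrix is often described row by row. Each row may have few non-zero entries, or entries that decay at a given rate. Only a few rows may be non-zero, or several such restrictions may hold together. The error of an estimator is often measured in the same way, by taking a norm of each row and then a norm of the resulting vector. Different combinations of a class and a loss are usually analysed separately, with different estimators. Here we treat them together in the model
\begin{equation}\label{model}
y_{ij}=m_{ij}+\xi_{ij},\qquad 1\le i\le n_1,\quad 1\le j\le n_2 .
\end{equation}
We write it as $Y=M+E$. The $\xi_{ij}$ are independent, and they are either $\mathcal N(0,\sigma^2)$ or sub-Gaussian with scale $\sigma$. The value of $\sigma>0$ is known.

Our starting point is the work of Klopp and Tsybakov \cite{KT}, where every row of $M$ lies in an $l_q$-ball. They found the minimax rate in the $\|\cdot\|_{2,p}$ norm for $q=0$ and $p\le2$, and in the Frobenius norm for $0<q<2$. In these cases the matrix problem behaves like $n_1$ separate vector problems. This raises two questions. How does the matrix structure enter the rate for other classes and losses? Can the rate be attained without knowing the class and the loss?

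We answer both questions for the classes and norms that have the symmetries of this example, which we call row-symmetric (see Section \ref{notation}). Set
\[
\lambda_j=\sqrt{\log(en_2/j)},\qquad \mu_i=\sqrt{\log(en_1/i)},
\]
and define two sets of matrices
\[
\cU_1(t)=\{U:\ |u_{ij}|\le t\lambda_j\ \text{ for all } i,j\},\qquad
\cU_2(t)=\{U:\ \|U_{i\cdot}\|_2\le t\mu_i\ \text{ for all } i\}.
\]
The first describes what can be hidden among the entries of a row, and the second what can be hidden among the rows. For a class $\Theta$ and a norm $\|\cdot\|$ let
\begin{equation}\label{omega}
\omega_t(\Theta)=\max\big\{\|U\|:\ U\in\Theta\cap\big(\cU_1(t)\cup\cU_2(t)\big)\big\}.
\end{equation}
Theorems \ref{thm_lower} and \ref{thm_upper} show that, under Gaussian noise,
\[
\inf_{\hat A}\sup_{M\in\Theta}\bE\|\hat A-M\|^2\asymp\omega_\sigma(\Theta)^2
\]
for every row-symmetric class and every row-symmetric norm, with absolute constants. The class need not be convex or bounded, and $n_1,n_2,\sigma$ are arbitrary. Quasi-norms are also covered, with constants depending on the exponent in their triangle inequality. If the class restricts each row separately, then a row-by-row estimator is optimal in all these norms.

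Our main result, Theorem \ref{thm_adaptive}, is that adaptation costs only a constant. A single polynomial-time estimator $\hat M$ satisfies, with probability more than $0.9$ (or any other fixed probability, with a different constant),
\[
\|\hat M-M\|\le C\,\omega_\sigma(\Theta)
\]
simultaneously for all row-symmetric norms and all row-symmetric classes containing $M$. The estimator keeps a group of entries in one row only if enough rows of $Y$ display the same pattern. Proposition \ref{prop_limits} shows that some interaction between rows is necessary for this. It also shows that such adaptation becomes impossible if the classes are only assumed stable under a common permutation of the columns. Norms that are not monotone in the entries, such as the spectral norm, are not covered.

Earlier results are either general up to a logarithm, or sharp for particular families. Donoho \cite{Donoho} and Donoho, Johnstone, Kerkyacharian and Picard \cite{DJKP} bound the minimax risk over general solid classes by the largest signal that fits in a cube. Their upper and lower bounds use cubes whose sides differ by a factor of order $\sqrt{\log(n_1n_2)}$. Definition \eqref{omega} follows their idea, with two sets in place of the cube, and closes this gap under row symmetry. For vectors in $l_q$-balls with $l_r$ losses, the rates are given in \cite{DJ}, and adaptive estimators in \cite{BM,JS,ABDJ}. Neykov \cite{Neykov} obtains fast near-optimal estimators over symmetric norm balls under Euclidean loss. For matrices that are sparse both between and within rows, rates under quadratic loss are established in \cite{AG,CZZ}, and in \cite{LZY} for $l_u(l_q)$-balls with $u,q\le1$ under restrictions on the dimensions and the radius. Ma and Wu \cite{MW} treat all unitarily invariant norms for submatrix sparsity.

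Several of our tools have known sources. The weights $\lambda_j$ are those of false discovery rate thresholding and SLOPE \cite{ABDJ,SC}. Learning from the other rows is the principle of compound decision theory \cite{Robbins,JZ}. Our deletion rule resembles the extraction of a spread subfamily in \cite{ALWZ}, and its analysis uses a leave-one-out identity familiar from multiple testing \cite{BY}.

Section \ref{sec_lower} contains the lower bound. Section \ref{sec_rates} gives the matching upper bound and some explicit rates. Section \ref{sec_adaptive} presents the adaptive estimator. The longer proofs are in the appendices.

\subsection{Definitions and notation}\label{notation}

Absolute values, inequalities and the minimum $\wedge$ act on matrices entrywise. Let $\mathcal G$ be the group of maps that permute the rows of a matrix and then apply a separate permutation inside each row. We write
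\[
A\preceq B\quad\text{if}\quad |A|\le g|B|\ \text{ for some } g\in\mathcal G .
\]
A non-empty closed set $\Theta\subset\bR^{n_1\times n_2}$ is a \emph{row-symmetric class} if $A\preceq B$ and $B\in\Theta$ imply $A\in\Theta$. For $0<\rho\le1$, a \emph{row-symmetric $\rho$-norm} is an absolutely homogeneous function $\|\cdot\|$, positive outside the origin, such that
\[
\|A+B\|^\rho\le\|A\|^\rho+\|B\|^\rho,\qquad\text{and}\qquad \|A\|\le\|B\|\ \text{ whenever } A\preceq B .
\]
Norms correspond to $\rho=1$. For $0<r,p\le\infty$, the mixed norm
\[
\|A\|_{r,p}=\big\|(\|A_{i\cdot}\|_r)_{i\le n_1}\big\|_p
\]
is a row-symmetric $\rho$-norm with $\rho=1\wedge r\wedge p$. We abbreviate $\|A\|_{2,2}$ to $\|A\|_2$. As in \cite{KT}, $\mathcal A(q,s)$ is the class of matrices with $\sum_j|a_{ij}|^q\le s$ for all $i$. For $q=0$ this means at most $s$ non-zero entries per row, where $s\le n_2$ is a positive integer. The balls of mixed norms are row-symmetric classes, and so are finite unions and intersections of row-symmetric classes.

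We put $\omega_t(M)=\omega_t(\{A:A\preceq M\})$. Thus $\omega_t(M)\le\omega_t(\Theta)$ for every row-symmetric $\Theta$ containing $M$. Since $\Theta$ is star-shaped,
\begin{equation}\label{scaling}
\omega_{ct}(\Theta)\le c\,\omega_t(\Theta)\qquad\text{for } c\ge1 .
\end{equation}
A matrix $X$ is called \emph{$t$-small} if $X=X'+X''$, where $X'\preceq U'$ and $X''\preceq U''$ for some $U'\in\cU_1(t)$ and $U''\in\cU_2(t)$. The letters $c,C$ denote positive absolute constants unless stated otherwise, and $C_\rho$ depends only on $\rho$. Their values may change from line to line.

\section{Lower bounds}\label{sec_lower}

\begin{theorem}\label{thm_lower}
Let the $\xi_{ij}$ be i.i.d.\ $\mathcal N(0,\sigma^2)$. Let $\Theta$ be a row-symmetric class and $\|\cdot\|$ a row-symmetric $\rho$-norm, and put $c_\rho=30^{-1/\rho}/4$. For every estimator $\hat A$ there exists $M\in\Theta$ such that
\[
\bP\big\{\|\hat A-M\|\ge c_\rho\,\omega_\sigma(\Theta)\big\}\ge\frac1{10}.
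\]
In particular, $\inf_{\hat A}\sup_{M\in\Theta}\bE\|\hat A-M\|^2\ge c_\rho^2\,\omega_\sigma(\Theta)^2/10$.
\end{theorem}

\begin{proof}
Let $U$ attain the maximum in \eqref{omega}. If $U\in\cU_1(\sigma)$, set $n=n_2$ and call each entry $u_{ij}$ an \emph{atom} of index $j$. Otherwise set $n=n_1$ and call the $j$th row an atom of index $j$. In both cases an atom of index $j$ has Euclidean norm at most $\sigma\sqrt{\log(en/j)}$. For a set $D$ of atoms, let $U_D$ be the matrix $U$ with all other atoms replaced by zero.

Put $b_j=\lfloor\sqrt{n/j}\rfloor$, so that $1\le b_j\le n$ and $\sum_{j\le n} b_j\le2n$. Go through the indices in order, and start a new group whenever the sum of the $b_j$ in the current group would exceed $n$. Two consecutive groups have total sum greater than $n$, so there are at most three groups. Hence the set $J$ of atoms with index in one of these groups satisfies $\|U_J\|^\rho\ge\|U\|^\rho/3$.

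We can now give each atom of $J$ with index $j$ its own $b_j$ positions, disjoint from those of the other atoms. A position is a cell of the same row in the first case, and a row in the second. Independently for each atom, choose one of its positions and a sign uniformly at random. Put there one quarter of the atom, with that sign. The resulting random matrix $M$ satisfies $M\preceq U$, so $M\in\Theta$. The following lemma, proved in Appendix \ref{app_atom}, says that each choice is hard to recover.

\begin{lemma}\label{lem_atom}
Let $z$ be uniform on a set of $2b$ labels, $b\ge1$. Given $z$, let $X\sim\mathcal N(v_z,\sigma^2I)$, where $\|v_z\|_2^2\le\sigma^2\log(2b)/4$ for all labels. If $z'$ is drawn from the posterior law of $z$ given $X$, conditionally independently of $z$, then $\bP(z'\ne z)\ge1/5$.
\end{lemma}

The lemma applies to each atom because $en/j\le e(2b_j)^2\le(2b_j)^4$. Draw new positions and signs from the posterior given $Y$, and let $M'$ be the resulting matrix. Then $(Y,M')$ has the same law as $(Y,M)$. Let $D\subset J$ be the set of atoms whose position or sign has changed. The atoms belong to $D$ independently, with probabilities $\pi_x\ge1/5$, $x\in J$. At the position that an atom of $D$ occupies in $M$, we have $|M-M'|\ge|M|$. Therefore
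\[
\|M-M'\|\ge\|U_D\|/4 .
\]

Let $V_x$, $x\in J$, be independent and uniform on $[0,1)$. For $t=0,\dots,4$ let $D_t$ be the set of atoms $x$ for which the fractional part of $V_x+t/5$ is less than $\pi_x$. Each $D_t$ has the law of $D$, and together they cover $J$. So at least one of them satisfies $\|U_{D_t}\|^\rho\ge\|U_J\|^\rho/5$. By the union bound,
\[
\bP\big\{\|U_D\|^\rho\ge\|U\|^\rho/15\big\}\ge1/5 .
\]
On this event, one of $\|\hat A-M\|$ and $\|\hat A-M'\|$ is at least $c_\rho\|U\|$. These two variables have the same law, so each is at least $c_\rho\|U\|$ with probability at least $1/10$. The same is then true for some fixed value of $M$.
\end{proof}

\section{Minimax rates of convergence}\label{sec_rates}

The upper bounds hold under the following condition, which is satisfied by $\mathcal N(0,\sigma^2)$ noise.

\begin{Assumption}\label{ass}
The $\xi_{ij}$ are independent, and $\bP(|\xi_{ij}|\ge x)\le2\exp\{-x^2/(2\sigma^2)\}$ for all $x>0$ and all $i,j$.
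\end{Assumption}

Suppose first that the class is known. Set $\tau=15\sigma$. Let $\Lambda$ be the set of vectors in $\bR^{n_2}$ whose $j$th largest absolute entry is at most $3\tau\lambda_j$ for every $j$. With $\mathrm{dist}$ the Euclidean distance, define
\begin{equation}\label{known}
Q(X)=\sum_{i=1}^{n_1}2^{\,\mathrm{dist}^2(X_{i\cdot},\Lambda)/(8\tau^2)},\qquad
\tilde M\in\mathop{\mathrm{argmin}}_{A\in\Theta}\,Q(Y-A).
\end{equation}
The function $Q$ is continuous and coercive, so a measurable minimizer exists. It does not depend on the loss.

\begin{theorem}\label{thm_upper}
Let Assumption \ref{ass} hold and let $\Theta$ be a row-symmetric class. For every row-symmetric $\rho$-norm,
\[
\sup_{M\in\Theta}\bE\|\tilde M-M\|^2\le C_\rho\,\omega_\sigma(\Theta)^2 .
\]
\end{theorem}

The proof is in Appendix \ref{app_upper}. By Theorems \ref{thm_lower} and \ref{thm_upper}, $\omega_\sigma(\Theta)$ is the minimax rate under Gaussian noise. We now evaluate it in some examples. The proofs are in Appendix \ref{app_cor}.

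Suppose that $\Theta=B^{n_1}$, that is, each row is required to lie in a given set $B$. Then \eqref{known} splits into one minimization per row. So the conclusion of \cite{KT} that the rows can be estimated separately holds for every row-symmetric class of this form and every row-symmetric loss. The rate itself need not be proportional to the rate for one row. Given a symmetric monotone (quasi-)norm $\|\cdot\|_{\rm in}$ on $\bR^{n_2}$, put
\[
\phi=\max\{\|v\|_{\rm in}:v\in B,\ |v_j|\le\sigma\lambda_j\ \text{for all } j\},\qquad
\Omega(t)=\max\{\|v\|_{\rm in}:v\in B,\ \|v\|_2\le t\}.
\]
Here $\phi$ is the minimax rate for a single row.

\begin{Corollary}\label{cor_product}
Let $\Theta=B^{n_1}$ be row-symmetric, and let $\|A\|=\|(\|A_{i\cdot}\|_{\rm in})_i\|_{\rm out}$ for two symmetric monotone norms. Then
\begin{equation}\label{product}
\omega_\sigma(\Theta)=\max\Big\{\phi\,\|\mathbf 1\|_{\rm out},\ \big\|(\Omega(\sigma\mu_i))_i\big\|_{\rm out}\Big\},
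\end{equation}
where $\mathbf 1=(1,\dots,1)$. For a given outer norm, the largest value of $\omega_\sigma(\Theta)/(\phi\|\mathbf 1\|_{\rm out})$ over $n_2$, $B\ne\{0\}$ and the inner norm equals $\|(\mu_i)_i\|_{\rm out}/\|\mathbf 1\|_{\rm out}$.
\end{Corollary}

\begin{Corollary}\label{cor_explicit}
Let $0<p\le\infty$, and let the loss be $\|\cdot\|_{r,p}$.
\begin{itemize}
\item[(i)] Let $0\le q<r\le2$ and $s>0$, and let $\phi$ be the rate for one row of $\mathcal A(q,s)$ in the $l_r$ loss. Put $\alpha=(2-r)/(r(2-q))$ and $t=\sigma\sqrt{1+p\wedge\log n_1}$. Then
\[
\omega_\sigma(\mathcal A(q,s))\asymp n_1^{1/p}\Big(\phi+\min\big\{s^{1/q},\ s^{\alpha}t^{1-q\alpha},\ n_2^{1/r-1/2}t\big\}\Big),
\]
where the term $s^{1/q}$ is omitted for $q=0$.
\item[(ii)] Let $0<r\le\infty$. Let $\Theta$ consist of the matrices with at most $s_1$ non-zero rows, each having at most $s_2$ non-zero entries, where $1\le s_1\le n_1$ and $1\le s_2\le n_2$. Then
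\begin{align*}
\omega_\sigma(\Theta)\asymp\sigma s_1^{1/p}\Big(&s_2^{1/r}\sqrt{\log(en_2/s_2)+r\wedge\log s_2}\\
&+s_2^{(1/r-1/2)_+}\sqrt{\log(en_1/s_1)+p\wedge\log s_1}\Big).
\end{align*}
\end{itemize}
The constants depend only on $1\wedge r\wedge p$.
\end{Corollary}

For $r=2$ and fixed finite $p$, part (i) gives $n_1^{1/p}\phi$ up to a constant depending on $p$, which includes the cases settled in \cite{KT}. For $r=p=2$, part (ii) is the double sparse rate of \cite{AG,CZZ,LZY}.

\section{Adaptive estimation}\label{sec_adaptive}

The obstacle to adaptation is the set $\cU_2$. In a few rows, the noise can create a bump of any shape with Euclidean norm of order $\sigma\sqrt{\log n_1}$. Such a bump may sit in a row that also carries a much larger signal, so that the norm of the row does not reveal it. We cannot remove every possible bump, since one row may contain many real ones. We therefore compare rows. A bump is removed if it is rare among the rows that resemble the rest of the given row.

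Fix a confidence parameter $a\ge1$ and set
\[
\tau=15\sigma\sqrt a,\qquad L=\lfloor\log_2n_2\rfloor+1 .
\]

\medskip\noindent\emph{Levels.} A number $x$ has \emph{level} $k\in\{0,1,\dots\}$ if $\tau2^k\le|x|<\tau2^{k+1}$. Numbers with $|x|<\tau$ have no level. A pair of integers $b=(k,l)$ is \emph{admissible} if $k\ge0$, $0\le l<L$ and $4^k\ge L-l$. Its \emph{weight} is
\[
w(b)=4^k2^l .
\]
Let $h_{ik}$ be the number of entries of level $k$ in row $i$ of $Y$. If $h_{ik}\ge1$ and the pair $(k,\lfloor\log_2h_{ik}\rfloor)$ is admissible, we call this pair, and the level $k$, \emph{active} in row $i$. The same definition applies to any other matrix.

\medskip\noindent\emph{Patterns.} A \emph{pattern} is a finite set of admissible pairs with distinct levels. Row $i$ \emph{shows} the pattern $P$ if $h_{ik}\ge2^l$ for all $(k,l)\in P$. Let $N(P)$ be the number of rows of $Y$ that show $P$. In particular, $N(\emptyset)=n_1$.

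\medskip\noindent\emph{Windows.} Put $k_0=0$ and $k_\nu=\lceil\sqrt L\rceil+(\nu-1)L$ for $\nu\ge1$. \emph{Window} $\nu$ consists of the levels $k_\nu\le k<k_{\nu+1}$. Let $P_{i\nu}$ be the pattern formed by the active pairs of row $i$ in window $\nu$.

\medskip\noindent\emph{The estimator.} For each $i$ and $\nu$, start from $P=P_{i\nu}$. As long as some $b\in P$ satisfies
\begin{equation}\label{rule}
N(P\setminus\{b\})>2^{5w(b)}N(P),
\end{equation}
delete from $P$ the one of lowest level. The counts $N(\cdot)$ always refer to the original matrix $Y$. Call the final pattern $\hat P_{i\nu}$. Set $\hat m_{ij}=y_{ij}$ if the level of $y_{ij}$ occurs in one of the patterns $\hat P_{i\nu}$, and $\hat m_{ij}=0$ otherwise.

\medskip
Each pattern $P_{i\nu}$ has at most $L$ pairs, and a row has at most $n_2$ active pairs. So, once the levels are computed, $\hat M$ is obtained in $O(n_1^2n_2L^2)$ operations. For $n_1=1$ nothing is deleted, and $\hat M$ is a variant of false discovery rate thresholding.

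\begin{theorem}\label{thm_adaptive}
Let Assumption \ref{ass} hold and let $a\ge1$. For every $M\in\bR^{n_1\times n_2}$, with probability at least $1-3(n_2+1)^{-a}$, the inequality
\[
\|\hat M-M\|\le C_\rho\sqrt a\;\omega_\sigma(M)
\]
holds simultaneously for all $\rho\in(0,1]$ and all row-symmetric $\rho$-norms.
\end{theorem}

\begin{Corollary}\label{cor_adaptive}
Let Assumption \ref{ass} hold and take $a=5$. For every row-symmetric class $\Theta$ and every row-symmetric $\rho$-norm,
\[
\sup_{M\in\Theta}\bP\big\{\|\hat M-M\|>C_\rho\,\omega_\sigma(\Theta)\big\}\le\frac3{32}<\frac1{10}.
\]
\end{Corollary}

This matches Theorem \ref{thm_lower}. A statement in probability is unavoidable here. An estimator that is optimal in expectation over $\Theta=\{0\}$ under Gaussian noise vanishes almost everywhere.

The proof of Theorem \ref{thm_adaptive}, in Appendix \ref{app_adaptive}, rests on two lemmas. The first says that the estimator removes no more than the noise could have created.

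\begin{lemma}\label{lem_removed}
For every $Y$, the matrix $Y-\hat M$ is $9\tau$-small.
\end{lemma}

The second says that whatever is kept by mistake in one row is really present in another row. Call $b=(k,l)$ \emph{spurious} in row $i$ if there are at least $t_b=\lceil2^{l-1}\rceil$ indices $j$ such that $y_{ij}$ has level $k$ and $|\xi_{ij}|\ge\tau2^{k-1}$. A row \emph{supports} a pattern $P$ if it shows $P$ and no pair of $P$ is spurious in it. Call $(i,\nu)$ \emph{bad} if row $i$ does not support $\hat P_{i\nu}$.

\begin{lemma}\label{lem_matching}
Let Assumption \ref{ass} hold. With probability at least $1-2\cdot2^{-aL}$, there is an injective map $\psi$ from the set of bad $(i,\nu)$ to $\{1,\dots,n_1\}$ such that row $\psi(i,\nu)$ supports $\hat P_{i\nu}$.
\end{lemma}

A row-symmetric class or norm cannot tell the two rows apart, and this is why such mistakes are harmless. The last result, proved in Appendix \ref{app_limits}, shows that both the comparison of rows and the symmetry assumption are needed.

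\begin{Proposition}\label{prop_limits}
Let the $\xi_{ij}$ be i.i.d.\ $\mathcal N(0,\sigma^2)$ and let the loss be $\|\cdot\|_2$.
\begin{itemize}
\item[(i)] Let $n_2=1$, and let each row of an estimator $\hat A$ depend only on the same row of $Y$. Suppose that $\bP(\hat A=0)\ge1/2$ when $M=0$. Then there is an $M$ such that $\|\hat A-M\|_2^2\ge\omega_\sigma(M)^2(\log n_1)/8$ with probability at least $1-2n_1^{-1/4}$.
\item[(ii)] Let $n_1=n_2=n\ge2$. For every estimator $\hat A$ there is a closed class $\Theta$, stable under shrinking entries and under permutations of rows and of columns, with the following properties. Its minimax squared risk is at most $C\sigma^2n\log n$, and
\[
\sup_{M\in\Theta}\bP\{\|\hat A-M\|_2^2\ge c\,\sigma^2n\log^2n\}\ge1/10 .
\]
\end{itemize}
\end{Proposition}

\appendix

\section{Proof of Lemma \ref{lem_atom}}\label{app_atom}

Let $\pi(\cdot\mid X)$ be the posterior. Let $R_z$ be the density of $\mathcal N(v_z,\sigma^2I)$ with respect to $\mathcal N(0,\sigma^2I)$, and let $\bE_0$ be the expectation under the latter law. Then $\bE_0R_z^2=\exp(\|v_z\|_2^2/\sigma^2)\le(2b)^{1/4}$. Hence
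\begin{align*}
\bP(z'=z)&=\bE\sum_x\pi(x\mid X)^2\le\bE\max_x\pi(x\mid X)=\frac1{2b}\,\bE_0\max_xR_x\\
&\le\frac1{2b}\Big(\sum_x\bE_0R_x^2\Big)^{1/2}\le(2b)^{-3/8}\le\frac45 .
\end{align*}

\section{Auxiliary lemmas}\label{app_aux}

We use the notation of Section \ref{sec_adaptive}. Note that $n_2+1\le2^L\le2n_2$. Every admissible pair satisfies
\begin{equation}\label{minweight}
w(k,l)\ge(L-l)(l+1)\ge L .
\end{equation}

\begin{lemma}\label{lem_small}
Let $\Theta$ be a row-symmetric class and $A\in\Theta$, and let $X_1,X_2$ be $t$-small. For every row-symmetric $\rho$-norm,
\[
\big\|\,|A|\wedge(|X_1|+|X_2|)\,\big\|\le4^{1/\rho}\,\omega_t(\Theta).
\]
\end{lemma}

\begin{proof}
For non-negative numbers, $x\wedge(y+z)\le x\wedge y+x\wedge z$. So the matrix in question is bounded entrywise by a sum of four matrices $V=|A|\wedge g|U|$, with $g\in\mathcal G$ and $U\in\cU_1(t)\cup\cU_2(t)$. Each $g^{-1}V$ belongs to $\Theta$ and to $\cU_1(t)\cup\cU_2(t)$. Thus $\|V\|\le\omega_t(\Theta)$.
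\end{proof}

\begin{lemma}\label{lem_levels}
Let $X$ be any matrix.
\begin{itemize}
\item[(a)] Let $X^\circ$ be obtained from $X$ by replacing, in each row, the entries of active level by zero. The $j$th largest absolute entry of each row of $X^\circ$ is at most $3\tau\lambda_j$.
\item[(b)] If $b=(k,l)$ is active in a row, the entries of level $k$ in that row have sum of squares at most $8\tau^2w(b)$.
\item[(c)] Let $X=X'+X''$, where the rows of $X'$ satisfy the bound in (a). Suppose that $\|X''_{i\cdot}\|_2^2\le\kappa\tau^2T_i$ and $\sum_i2^{T_i}\le Dn_1$, with $\kappa\ge8$ and $D\ge1$. Then $X$ is $t$-small for $t=\tau\sqrt{\kappa(2+\log_2D)}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that level $k$ is inactive in a row and contains $h\ge1$ entries, and let $l=\lfloor\log_2h\rfloor$. Then $l+1\le L-4^k$, so $h\le2n_22^{-4^k}$. If the $j$th largest entry of that row of $X^\circ$ has level $k$, summing over the levels $k'\ge k$ gives $j\le4n_22^{-4^k}$. Hence $4^k\le\log_2(4n_2/j)\le2\lambda_j^2$, and the entry is at most $\tau2^{k+1}\le3\tau\lambda_j$. An entry without a level is at most $\tau\le\tau\lambda_j$.

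(b) There are fewer than $2^{l+1}$ such entries, each less than $\tau2^{k+1}$ in absolute value.

(c) The $i$th largest of the $T_i$ is at most $\log_2(Dn_1/i)\le(2+\log_2D)\mu_i^2$. Also $t\ge3\tau$.
\end{proof}

\begin{lemma}\label{lem_noise}
Let Assumption \ref{ass} hold and put $\gamma=a+10$.
\begin{itemize}
\item[(a)] For every row $i$ and every admissible $b=(k,l)$,
\[
\sum_{S\subset\{1,\dots,n_2\},\ |S|=t_b}\bP\big\{|\xi_{ij}|\ge\tau2^{k-1}\text{ for all } j\in S\big\}\le2^{-\gamma w(b)} .
\]
\item[(b)] Let $T_i$ be the total weight of the active pairs in row $i$ of $E$. Then $\bE\,2^{T_i}\le1+2^{-aL}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $\tau^2/(8\sigma^2)\ge28a$, we have $\bP(|\xi_{ij}|\ge\tau2^{k-1})\le2^{-(28a-1)4^k}$. Since $t_b\ge2^{l-1}$ and $1\le L-l\le4^k$,
\[
\binom{n_2}{t_b}\le\big(2e\,2^{L-l}\big)^{t_b}\le2^{4\cdot4^kt_b}.
\]
The sum is therefore at most $2^{-(28a-5)w(b)/2}$, and $(28a-5)/2\ge\gamma$.

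(b) Suppose that the active pairs in row $i$ of $E$ form the pattern $P$. Then there are disjoint sets $S_b$, $b\in P$, on which the events in (a) occur. By independence and (a), this has probability at most $\prod_{b\in P}2^{-\gamma w(b)}$. Summing over $P$,
\[
\bE\,2^{T_i}\le\prod_b\big(1+2^{-(\gamma-1)w(b)}\big)\le\exp\Big(\sum_b2^{-(\gamma-1)w(b)}\Big),
\]
where $b$ runs over all admissible pairs. By \eqref{minweight}, the last sum is at most $2^{-aL}\sum_{k,l\ge0}2^{-9\cdot4^k2^l}\le2^{-aL}/2$. Finally, $e^{x/2}\le1+x$ on $[0,1]$.
\end{proof}

\section{Proof of Theorem \ref{thm_upper}}\label{app_upper}

Take $a=1$ in Appendix \ref{app_aux}. By Lemma \ref{lem_levels}(a),(b), $\mathrm{dist}^2(E_{i\cdot},\Lambda)\le8\tau^2T_i$. So the random variable $D=Q(E)/n_1\ge1$ satisfies $\bE D\le2$ by Lemma \ref{lem_noise}(b). Since $M\in\Theta$, we also have $Q(Y-\tilde M)\le Q(E)$. By Lemma \ref{lem_levels}(c), both $E$ and $Y-\tilde M$ are $t$-small for $t=\tau\sqrt{8(2+\log_2D)}$.

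Put $X=|E|+|Y-\tilde M|$. Then
\[
|\tilde M-M|\le(|\tilde M|+|M|)\wedge X\le|\tilde M|\wedge X+|M|\wedge X .
\]
Lemma \ref{lem_small} and \eqref{scaling} give $\|\tilde M-M\|\le8^{1/\rho}(t/\sigma)\,\omega_\sigma(\Theta)$. By Jensen's inequality, $\bE t^2\le24\tau^2$, and the theorem follows.

\section{Proofs of Lemmas \ref{lem_removed} and \ref{lem_matching}}\label{app_lemmas}

Put $w_0=L$ and $w_\nu=4^{k_\nu}$ for $\nu\ge1$. By \eqref{minweight}, every admissible pair in window $\nu$ has weight at least $w_\nu$. Let $\mathcal P_\nu$ be the set of patterns whose levels lie in window $\nu$. The windows were chosen so that
\begin{equation}\label{entropy}
w_\nu\ge L,\qquad|\mathcal P_\nu|\le2^{3w_\nu},\qquad\sum_{\nu\ge0}2^{-w_\nu}\le1 .
\end{equation}
To check this, note that $w_\nu\ge4^{\sqrt L}\ge L^{3/2}$ for $\nu\ge1$, and that
\[
\log_2|\mathcal P_\nu|\le(k_{\nu+1}-k_\nu)\log_2(L+1)\le\tfrac32(k_{\nu+1}-k_\nu)\sqrt L .
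\]
The first window has at most $2\sqrt L$ levels and the others have $L$ levels, which gives the second inequality. The third follows from $w_\nu\ge4^\nu$.

\begin{proof}[Proof of Lemma \ref{lem_removed}]
Let $t_{i\nu}$ be the total weight of the pairs deleted from $P_{i\nu}$. Multiplying the inequalities \eqref{rule} over the successive deletions gives
\[
2^{5t_{i\nu}}\le N(\hat P_{i\nu})/N(P_{i\nu})\le n_1/N(P_{i\nu}).
\]
For each pattern $P$, at most $N(P)$ rows have $P_{i\nu}=P$. Hence $\sum_i1/N(P_{i\nu})\le|\mathcal P_\nu|$. Also, $t_{i\nu}>0$ implies $t_{i\nu}\ge w_\nu$. By \eqref{entropy},
\[
\sum_{i:\,t_{i\nu}>0}2^{t_{i\nu}}\le2^{-4w_\nu}\,n_1|\mathcal P_\nu|\le n_12^{-w_\nu}.
\]
Consequently $t_i=\max_\nu t_{i\nu}$ satisfies $\sum_i2^{t_i}\le2n_1$.

Next we show that $\sum_\nu t_{i\nu}\le3t_i$. This is clear if deletions from row $i$ occur only in windows $0$ and $1$. Otherwise let $\nu\ge2$ be the highest window with $t_{i\nu}>0$. The windows up to $\nu-2$ contain only levels $k<k_\nu-L$, so together they contribute at most
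\[
\sum_{k<k_\nu-L}4^k2^L\le4^{k_\nu}\le t_{i\nu}.
\]
Windows $\nu-1$ and $\nu$ contribute at most $2t_i$.

The matrix $Y-\hat M$ is the sum of $Y^\circ$ and the matrix of entries in deleted levels. By Lemma \ref{lem_levels}(b), row $i$ of the latter has squared norm at most $24\tau^2t_i$. Now apply Lemma \ref{lem_levels}(a),(c) with $\kappa=24$ and $D=2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_matching}]
Fix a pattern $P$ and $b=(k,l)\in P$. Let $I_i$ be the indicator that row $i$ shows $P$ and that $b$ is spurious in it. Let $J_i$ be the indicator that row $i$ shows $P\setminus\{b\}$. Then $I_i\le J_i$. Put $N(P,b)=\sum_iI_i$.

If $I_i=1$, there is a set $S$ of $t_b$ columns on which $y_{ij}$ has level $k$ and $|\xi_{ij}|\ge\tau2^{k-1}$. The pairs of $P\setminus\{b\}$ have other levels. So the entries of row $i$ outside $S$ already show $P\setminus\{b\}$. For fixed $S$, this last event is independent of $(\xi_{ij})_{j\in S}$ and implies $J_i=1$. The union bound over $S$ and Lemma \ref{lem_noise}(a) give
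\[
\bE I_i\le2^{-\gamma w(b)}\,\bE J_i .
\]
The rows are independent. With the convention $0/0=0$, we obtain
\[
\bE\frac{I_i}{\sum_{i'}J_{i'}}=\bE I_i\;\bE\frac1{1+\sum_{i'\ne i}J_{i'}}\le2^{-\gamma w(b)}\,\bE\frac{J_i}{\sum_{i'}J_{i'}} .
\]
Summing over $i$,
\begin{equation}\label{loo}
\bE\frac{N(P,b)}{N(P\setminus\{b\})}\le2^{-\gamma w(b)} .
\end{equation}
Define
\[
Z=\sum_{\nu\ge0}\ \sum_{P\in\mathcal P_\nu}\ \sum_{b\in P}2^{5w(b)}\frac{N(P,b)}{N(P\setminus\{b\})} .
\]
Each pattern in this sum has at most $L\le2^{w_\nu}$ pairs. By \eqref{loo} and \eqref{entropy},
\[
\bE Z\le\sum_\nu2^{3w_\nu}\,2^{w_\nu}\,2^{-(a+5)w_\nu}\le2^{-aL}.
\]
Thus $Z\le1/2$ with probability at least $1-2\cdot2^{-aL}$. We work on this event.

Let $\mathcal F$ be the set of non-empty final patterns $\hat P_{i\nu}$. Each $P\in\mathcal F$ has $N(P)\ge1$ and determines its window. Since \eqref{rule} fails for all $b\in P$, the numbers
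\[
\epsilon_P=\sum_{b\in P}\frac{N(P,b)}{N(P)}
\qquad\text{satisfy}\qquad
\sum_{P\in\mathcal F}\epsilon_P\le Z\le\frac12 .
\]
At most $\epsilon_PN(P)$ rows show $P$ without supporting it. So at most $\epsilon_PN(P)$ bad $(i,\nu)$ have final pattern $P$, and at least $N(P)/2$ rows support $P$.

Take any non-empty set of bad $(i,\nu)$. Among its final patterns, let $P^*$ have the largest count $N$. The set has at most $\sum_P\epsilon_PN(P^*)\le N(P^*)/2$ elements, and at least that many rows support $P^*$. Hall's marriage theorem now gives $\psi$.
\end{proof}

\section{Proof of Theorem \ref{thm_adaptive}}\label{app_adaptive}

By Lemma \ref{lem_noise}(b) and Markov's inequality, $\sum_i(2^{T_i}-1)\le n_1$ with probability at least $1-2^{-aL}$. In that case $E$ is $9\tau$-small by Lemma \ref{lem_levels}. We work on the intersection of this event with the event of Lemma \ref{lem_matching}. It has probability at least $1-3(n_2+1)^{-a}$ and does not depend on the norm. Fix a row-symmetric $\rho$-norm and write $\omega=\omega_{9\tau}(M)$. By \eqref{scaling}, it suffices to prove that $\|\hat M-M\|\le C_\rho\,\omega$.

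\medskip\noindent\emph{Step 1: reduction to the false entries.} Let $F$ be equal to $Y$ at the kept entries with $|\xi_{ij}|>2|m_{ij}|$, and to zero elsewhere. At these entries $|\xi_{ij}|/2\le|y_{ij}|\le2|\xi_{ij}|$. At the other kept entries, the error is $|\xi_{ij}|\le2(|m_{ij}|\wedge|\xi_{ij}|)$. At an entry that is not kept, the error is $|m_{ij}|\le|\xi_{ij}|+|y_{ij}|$. Therefore $|F|\le2|E|$ and
\[
|\hat M-M|\le2\big(|M|\wedge(|E|+|Y-\hat M|)\big)+2|F| .
\]
By Lemmas \ref{lem_removed} and \ref{lem_small}, the first term has norm at most $C_\rho\,\omega$. It remains to bound $\|F\|$.

\medskip\noindent\emph{Step 2: one entry for each rank.} Let $f_{ik}$ be the number of entries of level $k$ in row $i$ of $F$. Give these entries the ranks $1,\dots,f_{ik}$ in any order. For $j\le\max_kf_{ik}$ put $\kappa_{ij}=\max\{k:f_{ik}\ge j\}$. For $d\ge0$, let $F^{(d)}$ retain in each row $i$, for each $j$, the entry of rank $j$ and level $\kappa_{ij}-d$, if there is one. Put $S=F^{(0)}$. Then $F=\sum_{d\ge0}F^{(d)}$ and $F^{(d)}\preceq2^{1-d}S$. Hence
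\[
\|F\|\le C_\rho\|S\| .
\]

Each row of $S$ has at most one non-zero entry of each rank. Let $s$ be the entry of rank $j$ in row $i$. Let $k$ be its level and $\nu$ the window containing $k$. Since $s$ was kept, $\hat P_{i\nu}$ contains a pair $b=(k,l)$ with $j\le h_{ik}<2^{l+1}$. In particular, $\lceil j/4\rceil\le t_b$.

Suppose that row $i'$ supports $\hat P_{i\nu}$. Row $i'$ of $Y$ has at least $2^l$ entries of level $k$, and fewer than $t_b$ of them have noise at least $\tau2^{k-1}$ in absolute value. So at least $2^l-t_b+1\ge t_b$ entries in row $i'$ of $M$ have absolute value at least $\tau2^{k-1}$. Writing $m^*_{i',u}$ for the $u$th largest absolute entry in that row of $M$, we conclude that
\begin{equation}\label{dominate}
|s|<\tau2^{k+1}\le4\,m^*_{i',\lceil j/4\rceil}.
\end{equation}

\medskip\noindent\emph{Step 3: one window in each row.} For each non-zero row $i$ of $S$, let $\nu_i$ be the highest window that it meets. For $d\ge0$, let $S^{[d]}$ retain in row $i$ the entries of $S$ in window $\nu_i-d$. Thus $S=\sum_{d\ge0}S^{[d]}$.

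Fix $d$. Split $S^{[d]}$ into eight matrices, according to the rank of an entry modulo $4$ and to whether $(i,\nu_i-d)$ is bad. Let $V$ be one of them. Send each non-zero row $i$ of $V$ to $i'=\psi(i,\nu_i-d)$ in the bad case, and to $i'=i$ in the other case. This map is injective, and row $i'$ supports $\hat P_{i,\nu_i-d}$. The map $j\mapsto\lceil j/4\rceil$ is injective on each residue class modulo $4$. Hence \eqref{dominate} gives $V/4\preceq M$. Moreover $|V|/4\le|E|$. Lemma \ref{lem_small}, applied with $A=V/4$, $X_1=E$ and $X_2=0$, yields $\|V\|\le C_\rho\,\omega$. Thus
\begin{equation}\label{onewindow}
\|S^{[d]}\|\le C_\rho\,\omega\qquad\text{for every } d\ge0 .
\end{equation}

\medskip\noindent\emph{Step 4: summing over windows.} Let $d\ge2$, and let $i$ be a non-zero row of $S^{[d]}$. Its entries are less than $\tau2^{k_{\nu_i}-(d-1)L}$ in absolute value, whereas row $i$ of $S^{[0]}$ has an entry of absolute value at least $\tau2^{k_{\nu_i}}$. Write $S^{[d]}$ as the sum of $n_2\le2^L$ matrices, each retaining one column. Each of these is $\preceq2^{-(d-1)L}S^{[0]}$. With $d_0=1+\lceil1/\rho\rceil$, it follows that for $d\ge d_0$
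\[
\|S^{[d]}\|^\rho\le2^{L-\rho(d-1)L}\|S^{[0]}\|^\rho\le2^{-\rho(d-d_0)}\|S^{[0]}\|^\rho .
\]
We use this bound for $d\ge d_0$, and \eqref{onewindow} for $d<d_0$. This gives $\|S\|\le C_\rho\,\omega$ and completes the proof.

\section{Proofs of Corollaries \ref{cor_product} and \ref{cor_explicit}}\label{app_cor}

For $\Theta=B^{n_1}$, the constraints in \eqref{omega} act on each row separately. Maximizing each row gives \eqref{product}, and the same argument applies to $\|\cdot\|_{r,p}$. Since $\lambda_j\ge1$, we have $\Omega(\sigma)\le\phi$. Since $B$ is star-shaped, $\Omega(cx)\le c\,\Omega(x)$ for $c\ge1$. Hence $\Omega(\sigma\mu_i)\le\mu_i\phi$, with equality when $n_2=1$ and $B=\bR$. This proves Corollary \ref{cor_product}.

For Corollary \ref{cor_explicit}, we use that for integers $1\le d\le n$ and $h=p\wedge\log d$,
\begin{equation}\label{weights}
\Big\|\big(\sqrt{\log(en/i)}\big)_{i\le d}\Big\|_p\asymp d^{1/p}\sqrt{\log(en/d)+h},
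\end{equation}
with constants depending only on $p\wedge1$. For the lower bound, retain the indices $i\le de^{-h}$. There are at least $de^{-h}/2$ of them. For the upper bound, write $\log(en/i)=\log(en/d)+\log(d/i)$, and use both $\log(d/i)\le\log d$ and $d^{-1}\sum_{i\le d}(\log(d/i))^{p/2}\le\Gamma(1+p/2)$.

(i) Retaining the same indices, with $d=n=n_1$, gives the lower bound in
\[
\big\|(\Omega(\sigma\mu_i))_i\big\|_p\asymp n_1^{1/p}\,\Omega(t).
\]
The upper bound follows from $\Omega(\sigma\mu_i)\le\Omega(t)(1+\sigma\mu_i/t)$ and \eqref{weights}. It remains to compute $\Omega(t)$. For $q=0$ it equals $s^{1/r-1/2}t$. For $q>0$, the inequality $\|v\|_r\le\|v\|_q$ and H\"older's inequality bound it by the stated minimum. Conversely, a vector with $d$ equal non-zero entries achieves
\[
\min\{s^{1/q}d^{1/r-1/q},\ t\,d^{1/r-1/2}\}.
\]
The two terms are equal to $s^\alpha t^{1-q\alpha}$ at $d^*=(s^{1/q}/t)^{2q/(2-q)}$. Taking $d=1$, $d=\lfloor d^*\rfloor$ or $d=n_2$, according to whether $d^*<1$, $1\le d^*\le n_2$ or $d^*>n_2$, attains the stated minimum up to the factor $2^{1/r}$.

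(ii) The maxima over $\Theta\cap\cU_1(\sigma)$ and $\Theta\cap\cU_2(\sigma)$ are, respectively,
\[
\sigma s_1^{1/p}\|(\lambda_j)_{j\le s_2}\|_r\qquad\text{and}\qquad\sigma s_2^{(1/r-1/2)_+}\|(\mu_i)_{i\le s_1}\|_p .
\]
Apply \eqref{weights} to both.

\section{Proof of Proposition \ref{prop_limits}}\label{app_limits}

(i) Let $\pi_i$ be the probability that row $i$ of $\hat A$ is non-zero when $M=0$. By independence, $\prod_i(1-\pi_i)\ge1/2$, so $\sum_i\pi_i\le1$. Let all entries of $M$ be equal to $\sigma\sqrt{(\log n_1)/2}$. By the Cauchy--Schwarz inequality, row $i$ of $\hat A$ is now non-zero with probability at most $n_1^{1/4}\pi_i^{1/2}$. The expected number of non-zero rows is therefore at most $n_1^{3/4}$. With probability at least $1-2n_1^{-1/4}$, at least half of the rows vanish, and then $\|\hat A-M\|_2^2\ge\sigma^2n_1(\log n_1)/4$. On the other hand, $\omega_\sigma(M)^2\le\sigma^2\sum_i\mu_i^2\le2\sigma^2n_1$.

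(ii) Let $s=\lceil\log n\rceil$. Then $\omega_\sigma(\mathcal A(0,s))^2\ge\sigma^2ns\log(en/s)\ge c\,\sigma^2n\log^2n$. By Theorem \ref{thm_lower}, some $M_0\in\mathcal A(0,s)$ satisfies the asserted lower bound. Let $\Theta$ consist of the matrices whose support is contained in that of $M_0$ after a permutation of the rows and of the columns. This is a union of at most $(n!)^2$ subspaces of dimension at most $ns$.

Fix $M\in\Theta$. The error of the least squares estimator over $\Theta$ is at most twice the largest Euclidean norm of the projection of $E$ onto the span of $M$ and one of these subspaces. By the $\chi^2$ tail bound and the union bound, its expected square is at most $C\sigma^2(ns+\log n!)\le C\sigma^2n\log n$.

\begin{thebibliography}{99}

\bibitem{ABDJ} F. Abramovich, Y. Benjamini, D. L. Donoho and I. M. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. \emph{Ann. Statist.} 34 (2006), 584--653.

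\bibitem{AG} F. Abramovich and V. Grinshtein. Estimation of a sparse group of sparse vectors. \emph{Biometrika} 100 (2013), 355--370.

\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. \emph{Ann. of Math.} 194 (2021), 795--815.

\bibitem{BY} Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29 (2001), 1165--1188.

\bibitem{BM} L. Birg\'e and P. Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.} 3 (2001), 203--268.

\bibitem{CZZ} T. T. Cai, A. R. Zhang and Y. Zhou. Sparse group lasso: optimal sample complexity, convergence rate, and statistical inference. \emph{IEEE Trans. Inform. Theory} 68 (2022), 5975--6002.

\bibitem{Donoho} D. L. Donoho. De-noising by soft-thresholding. \emph{IEEE Trans. Inform. Theory} 41 (1995), 613--627.

\bibitem{DJ} D. L. Donoho and I. M. Johnstone. Minimax risk over $l_p$-balls for $l_q$-error. \emph{Probab. Theory Related Fields} 99 (1994), 277--303.

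\bibitem{DJKP} D. L. Donoho, I. M. Johnstone, G. Kerkyacharian and D. Picard. Wavelet shrinkage: asymptopia? \emph{J. Roy. Statist. Soc. Ser. B} 57 (1995), 301--369.

\bibitem{JZ} W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37 (2009), 1647--1684.

\bibitem{JS} I. M. Johnstone and B. W. Silverman. Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. \emph{Ann. Statist.} 32 (2004), 1594--1649.

\bibitem{KT} O. Klopp and A. B. Tsybakov. Estimation of matrices with row sparsity. arXiv:1509.00319, 2015.

\bibitem{LZY} Z. Li, Y. Zhang and J. Yin. Minimax rates for high-dimensional double sparse structure over $\ell_u(\ell_q)$-balls. arXiv:2207.11888, 2022.

\bibitem{MW} Z. Ma and Y. Wu. Volume ratio, sparsity, and minimaxity under unitarily invariant norms. \emph{IEEE Trans. Inform. Theory} 61 (2015), 6939--6956.

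\bibitem{Neykov} M. Neykov. Fast near-optimal estimation over symmetric norm balls. arXiv:2606.01554, 2026.

\bibitem{Robbins} H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.} (1951), 131--148.

\bibitem{SC} W. Su and E. Cand\`es. SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.} 44 (2016), 1038--1068.

\end{thebibliography}

\end{document}
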